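\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{D_{\mathrm{kl}}}
\newcommand{\Rs}{R^{\mathrm{sto}}_T}
\newcommand{\Ra}{R^{\mathrm{adv}}_T}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Graph-by-Graph Limits of Multi-armed Bandits\\ with Random Walk Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
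In this paper, we study how the minimax regret of bandits with random walk feedback depends on the underlying Markov chain. Wang, Yang and Wang proved an $\Omega(\sqrt{KT})$ lower bound for one chain on $K$ nodes. We give a formula that determines the minimax regret, up to a factor $O(\log^2K)$, for every known chain with comparable absorption probabilities. It holds at every horizon, for both stochastic and adversarial edge lengths, and it measures how hard it is to find the sets in which the walk stays for a long time. A second formula gives the asymptotic stochastic regret when the chain is unknown, up to logarithmic factors and an additive term that does not grow with $K$. The two rates can differ polynomially in the lifetime of the walk.
\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB) problem with side observations, playing one arm can teach the agent about the others. \citet{wang} introduced a version in which the arms are the $K$ transient nodes of an absorbing Markov chain. In each of $T$ epochs the agent chooses where a walk starts, sees the whole walk, and earns its total length.

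Their main result is that this feedback does not help in the worst case. They prove an $\Omega(\sqrt T)$ bound on a pair of two-node chains, and an $\Omega(\sqrt{KT})$ bound on the chain whose transition probabilities between transient nodes all equal $1/(2K)$. These theorems leave open how hard any other chain is. They also concern walks of constant expected duration, whereas side observations matter most when walks are long.

We show that the difficulty of a chain is governed by its \emph{traps}. Call a set of nodes $r$-deep if, from some starting node, the walk spends at least $r$ steps there in expectation. Let $\theta(r)$ be the largest number such that a single starting distribution hits each $r$-deep set with probability at least $\theta(r)$. Let $D$ be the largest possible regret of one epoch, and let $1/H$ be the smallest one-step absorption probability. The two rates are
\begin{equation}\label{eq:rates}
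\Psi_T:=\sup_{0<r\le D} r\min\Big\{T,\sqrt{T/\theta(r)}\Big\},
\qquad
\Phi:=\sup_{0<r\le D}\sqrt{rH/\theta(r)} .
\end{equation}
Write $\gamma$ for the ratio of the smallest to the largest absorption probability. For discounted chains, including the $K$-node chain of \citet{wang}, we have $\gamma=1$. Our contributions are the following, where $\lesssim$ hides absolute constants.
\begin{enumerate}
\item For every known chain and every $T\ge1$, the stochastic and adversarial minimax regrets satisfy
\[
\gamma\,\Psi_T\;\lesssim\;\Rs\;\le\;\Ra\;\lesssim\;\Psi_T\log^2K .
\]
The factor $\gamma$ is not needed if $\Psi_T>8D\sqrt T$ (Theorems \ref{thm:lower} and \ref{thm:adv}).
\item Every chain has regret $\Omega(\sqrt{KT/H})$ for $T\ge\max\{K,H\}$ (Corollary \ref{cor:all}). For constant $H$, which is the regime of \citet{wang}, their $\Omega(\sqrt{KT})$ bound therefore holds on \emph{all} chains.
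\item In the stochastic setting, one policy that is not told the chain has asymptotic regret $O((\Phi+H)\sqrt T\log^{5/2}K)$, uniformly near each primitive chain. If $\Phi>8H$, every policy suffers $\Omega(\gamma\Phi\sqrt T)$ there (Theorems \ref{thm:unknown} and \ref{thm:sto}).
\end{enumerate}
On $d$-dimensional tori, the first rate changes form at $d=6$ and the second at $d=4$ (Section \ref{sec:ex}).

\subsection{Related Works}

The closest work is \citet{wang}, and we know of no later improvement for their model. Besides the lower bounds, they state a high-probability adversarial bound of order $H\sqrt{\kappa T}$ up to logarithms, where $\kappa$ is built from the hitting probabilities of single nodes. Our function $\theta$ extends this idea to sets. Remark \ref{rem:kappa} compares the bounds.

For fixed feedback graphs with self-loops, the regret at long horizons is governed by the independence number \citep{mannor,alon}. \citet{kocak} treat all horizons, and \citet{esposito} treat graphs with independent random edges. In these models the rewards of the arms can be set freely. In ours, the same chain determines both what is observed and which reward vectors are possible. \citet{eldowa} bound the regret under mediator feedback by a $\chi^2$-capacity, with nearly matching lower bounds for certain policy families. The minimax bounds for adversarial shortest paths and MDPs \citep{clw,li} are worst-case over classes of transition kernels. \citet{foster} give a general variational complexity for adversarial decision making, which remains to be evaluated in each model. The benefit of pooling trajectories in value estimation is quantified by \citet{cheikhi}, and local minimax bounds for that task are due to \citet{khamaru}.

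Several of our tools are borrowed. The testing argument and the importance weights come from \citet{auer}. Rounding a dual linear program to an independent family appears in the graph lower bounds of \citet{chen}. The Tsallis exponent $1-\Theta(1/\log K)$ is from \citet{zimmert}, and the elimination schedule follows \citet{ortner}. Lemma \ref{lem:key} is proved by a good-$\lambda$ inequality in the manner of \citet{burkholder}. The main new steps are Lemmas \ref{lem:traps}, \ref{lem:key} and \ref{lem:var}.

\section{Problem Setting}

There are $K\ge2$ transient nodes $V=[K]$ and an absorbing node $*$. The walk moves from $i$ to $j$ with probability $m_{ij}$, and $M=[m_{ij}]_{i,j\in V}$.

\begin{assumption}
The largest row sum $\rho:=\|M\|_\infty$ is less than one.
\end{assumption}

We do not treat $\rho$ as a constant, and we need $M$ to be primitive only in Theorem \ref{thm:sto}. Put
\[
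H=\frac1{1-\rho},\qquad \bar m=\max_im_{i*},\qquad \gamma=\frac1{H\bar m},\qquad N=(I-M)^{-1}.
\]
The entry $N_{ix}$ is the expected number of visits to $x$ from $i$. Distributions on $V$ and the rows $N_i$ are row vectors, and functions on $V$ are column vectors.

In epoch $t$ the edges have hidden lengths $l^{(t)}_{ij}\in[0,1]$, for $i\in V$ and $j\in V\cup\{*\}$. The agent plays $J_t$ and observes a fresh walk $X_0=J_t,X_1,\dots,X_\zeta=*$, together with the lengths $L_1,\dots,L_\zeta$ of its steps. With $c_t(i)=\sum_jm_{ij}l^{(t)}_{ij}$, the vector of expected rewards is $v_t=Nc_t$, and
\[
\Reg(T)=\max_{i}\E\sum_{t=1}^T\big(v_t(i)-v_t(J_t)\big).
\]
In the adversarial setting, the arrays $l^{(t)}$ form an arbitrary fixed sequence. In the stochastic setting they are i.i.d., and lengths within one epoch may be correlated. We write $\Rs\le\Ra$ for the minimax regrets over policies that know $M$ and $T$.

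For $A\subseteq V$, let $\tau(A)$ be the number of times $s\ge0$ with $X_s\in A$. Let
\[
N(i,A)=\E_i\tau(A),\qquad h_A(i)=\Pr_i(\tau(A)\ge1),\qquad h_A(\pi)=\sum_i\pi_ih_A(i),
\]
where a subscript on $\Pr$ or $\E$ gives the starting node or distribution.

\begin{definition}
The \textbf{depth} of $A$ is $\dep(A)=\max_iN(i,A)$. The \textbf{diameter} of the chain is $D=\max_{i,j}\sum_x(N_{ix}-N_{jx})_+$. Its \textbf{hitting profile} is
\[
\theta(r)=\max_\pi\ \min_{A:\,\dep(A)\ge r}h_A(\pi),\qquad 0<r\le D,
\]
where $\pi$ ranges over distributions on $V$.
\end{definition}

The profile takes values in $[1/K,1]$. It is constant for $r\le1$, because nonempty sets have depth at least one. The diameter is the largest value of $Nc(i)-Nc(j)$ over $i,j$ and $c\in[0,1]^V$. Clearly $D\le H$. Also $D\ge1/2$, because $e_1=N(I-M)e_1$ and $(I-M)e_1$ is a difference of two vectors in $[0,1]^V$. We use three classical facts.

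\begin{proposition}
Let $g\ge0$ be supported on $A$, let $Y=\sum_{s<\zeta}g(X_s)$, and let $n\ge1$ be an integer. Then
\begin{align}
Ng(x)&\le h_A(x)\max_{y\in A}Ng(y),\label{eq:max}\\
\E_xY^2&\le2N(g\cdot Ng)(x),\qquad \E_xY^n\le n!\,\|Ng\|_\infty^{n-1}Ng(x),\label{eq:kac}\\
\Pr_x(\tau(A)\ge n)&=\sum_{y\in A}N_{xy}\Pr_y(\tau(A)=n).\label{eq:last}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:max}, stop at the first entrance to $A$. For \eqref{eq:kac}, bound $Y^n$ by $n!$ times the sum over ordered times $s_1\le\dots\le s_n$, and apply the Markov property. For \eqref{eq:last}, note that $\tau(A)\ge n$ exactly when some visit to $A$ is followed by precisely $n-1$ further visits, and that this visit is unique.
\end{proof}

\section{Information Theoretical Properties}

A walk reveals the lengths in every region it visits. A lower bound on a prescribed chain must therefore answer the following question.
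\begin{itemize}
\item How many valuable regions can be chosen so that exploring one reveals little about the others? \textbf{(Q)}
\end{itemize}

\subsection{Reduction from Standard MAB}

The answer to \textbf{(Q)} at depth $r$ is of order $1/\theta(r)$. The regions below will act as the arms of a standard bandit.

\begin{lemma}\label{lem:traps}
Suppose $\theta(r)\le1/64$, and let $n=\lfloor1/(32\theta(r))\rfloor\ge\max\{2,1/(64\theta(r))\}$. There are disjoint sets $A_1,\dots,A_n$, each of depth at least $r/2$, such that
\[
\sum_{b\ne a}h_{A_b}(x)\le\frac14\quad(x\in A_a),\qquad\quad \sum_ah_{A_a}(i)\le\frac54\quad(i\in V).
\]
\end{lemma}

\begin{proof}
By the minimax theorem, there is a random set $B$, always of depth at least $r$, with $\E h_B(x)\le\theta(r)$ for all $x$. Take independent copies $B_1,\dots,B_{2n}$ and put
\[
A_a=\Big\{x\in B_a:\sum_{b\ne a}h_{B_b}(x)\le\tfrac14\Big\}.
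\]
These sets are disjoint, since $h_{B_b}=1$ on $B_b$. Given $B_a$, each of its points is discarded with probability at most $8n\theta(r)\le1/4$. If $k$ attains the depth of $B_a$, then $N(k,B_a\setminus A_a)$ has conditional mean at most $\dep(B_a)/4$. Hence $\dep(A_a)\ge r/2$ with probability at least $1/2$. Some outcome has $n$ such indices, and we keep those. The last inequality follows by stopping at the first entrance to $\bigcup_aA_a$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $M$ and every $T\ge1$:
\begin{enumerate}
\item[(a)] $\Rs\ge2^{-11}\,r\min\{T,\sqrt{T/\theta(r)}\}$ whenever $\theta(r)\le1/64$;
\item[(b)] $\Rs\ge2^{-6}D\min\{\gamma T,\sqrt{\gamma T}\}$.
\end{enumerate}
In particular $\Rs\ge2^{-11}\gamma\Psi_T$, and $\Rs\ge2^{-11}\Psi_T$ if $\Psi_T>8D\sqrt T$.
\end{theorem}

To prove (a), we tie all lengths in a trap to one coin. A long stay then earns a large reward but reveals only one bit. We also scale the traps so that they are equally attractive before one coin is biased.

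For laws $\Pr^0,\dots,\Pr^n$ of the history and statistics $Y_a\in[0,1]$, the inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:test}
\frac1n\sum_{a=1}^n\E^aY_a\le\frac1n\sum_{a=1}^n\E^0Y_a+\Big(\frac1{2n}\sum_{a=1}^n\KL(\Pr^0\|\Pr^a)\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Take the sets of Lemma \ref{lem:traps}. For $w\in[3/4,1]^n$, put $u_a=w_aN(\cdot,A_a)/\dep(A_a)$ and $u=\sum_au_a$. By \eqref{eq:max}, we have $u_a\le h_{A_a}$ and $\max_{A_a}u_a=w_a$. Hence
\[
w_a\le\max_{A_a}u\le w_a+\tfrac14 .
\]
The continuous map $w\mapsto(w_a+1-\max_{A_a}u)_a$ thus sends $[3/4,1]^n$ into itself, and Brouwer's theorem gives a fixed point. For this $w$, we have $\max_{A_a}u=1$ for all $a$, and $u\le1$ everywhere by \eqref{eq:max}. Choose $k_a\in A_a$ with $u(k_a)=1$. Then $u_a(k_a)\ge3/4$.

In epoch $t$, give every edge out of a node of $A_a$ the length $\xi_{t,a}w_ar/(2\dep(A_a))\le1$, where the $\xi_{t,a}$ are independent Bernoulli variables. All other lengths are zero. In instance $0$, every coin has mean $1/2$. In instance $a$, the coins $\xi_{t,a}$ instead have mean $1/2+\epsilon$, with $\epsilon=\frac1{16}\min\{1,\sqrt{n/T}\}$.

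The mean rewards in instance $a$ are $\frac r4u+\frac{r\epsilon}2u_a$. Comparing with $k_a$, the regret of any policy is at least
\[
\frac{r\epsilon T}2\Big(\frac34-\E^aY_a\Big),\qquad Y_a:=\frac1T\sum_tu_a(J_t).
\]
Note that $\sum_aY_a\le1$. The walk is independent of the coins, and its observed lengths depend on $\xi_{t,a}$ only if it hits $A_a$. One coin has divergence $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule,
\[
\sum_a\KL(\Pr^0\|\Pr^a)\le4\epsilon^2\,\E^0\sum_t\sum_ah_{A_a}(J_t)\le5\epsilon^2T .
\]
So the right side of \eqref{eq:test} is at most $1/2+1/8$. Some instance has regret at least $r\epsilon T/16=r\min\{T,\sqrt{nT}\}/256$, which gives (a).

(b) Choose $A$ such that $u=N(\cdot,A)$ has $\max u-\min u=D$. Give every edge out of $x$ the length
\[
\frac{m_{x*}}{2\bar m}+\frac12\Big(\xi_t-\frac\gamma2\Big)\I_{[x\in A]}\in[0,1].
\]
Here $\xi_t$ is Bernoulli with mean $\gamma/2\pm\epsilon$ in instance $\pm$, and $\epsilon=\frac18\min\{\gamma,\sqrt{\gamma/T}\}$. Since $\sum_xN_{ix}m_{x*}=1$, the mean rewards are $1/(2\bar m)\pm\epsilon u/2$. The two gaps of any node therefore add up to $\epsilon D/2$.

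Each instance has divergence at most $4\epsilon^2T/\gamma\le1/16$ from the one with $\epsilon=0$. By Pinsker's inequality, the two histories are within total variation $1/2$. The two regrets thus add up to at least $\epsilon DT/4$, which gives (b).

Finally, a scale $r$ with $\theta(r)>1/64$ contributes at most $8D\sqrt T$ to $\Psi_T$. Together with (a) and (b), this gives the last two claims.
\end{proof}

\begin{corollary}\label{cor:all}
For every $M$ and every $T\ge\max\{K,H\}$, we have $\Rs\gtrsim\sqrt{(1-\rho)KT}$.
\end{corollary}

\begin{proof}
Let $b=\dep(V)\le H$. Averaging over singletons gives $\theta(1/2)\le b/K$. If $b\le K/64$, apply part (a) with $r=1/2$.

Otherwise, take $z$ with $m_{z*}=\bar m$. Then $b-D\le N(z,V)\le1+(1-\bar m)b$, so $\bar mb\le D+1\le3D$. This gives $\gamma D^2\ge\gamma D/2\ge K/(384H)$. Since $\gamma T\ge1$, part (b) finishes the proof.
\end{proof}

When the chain is not known exactly, a good trap can also be hidden in the absorption probabilities. A visit to a trap of depth $r$ then yields only about $r/H$ of a sample.

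\begin{theorem}\label{thm:unknown}
Suppose that $M$ has $\Phi>8H$, and let $\U$ be any neighborhood of $M$. For all large $T$, every policy has $\Reg(T)\gtrsim\gamma\Phi\sqrt T$ on some stochastic instance whose transition matrix lies in $\U$.
\end{theorem}

The proof uses the same traps and is given in Appendix \ref{app:unknown}.

\section{Algorithms for Bandits with Random Walk Feedback}

Both algorithms use the visits to every node $x$ to evaluate every arm $k$. For a starting distribution $p$, write
\[
\nu=pN,\qquad f_k(x)=N_{kx}/\nu_x .
\]
In all our uses $\nu$ is positive. Note that $p_kf_k\le1$. By convexity, both $\sum_x(N_{kx}-\nu_x)_+$ and $\sum_x(\nu_x-N_{kx})_+$ are at most $D$.

The variance of an estimate is driven by the time spent where $f_k$ is large. The difficulty is that $\theta$ refers to the \emph{best} starting distribution, while the agent must sample from a distribution $p$ that favors good arms. The next lemma shows that $\theta$ controls every $p$.

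\begin{lemma}\label{lem:key}
Let $\lambda\ge2$, $A_k=\{f_k\ge\lambda\}$ and $a\in\{1,2\}$. Suppose that $r_0\ge D/\lambda$, and that $\lambda\theta(r)\ge(r/r_0)^a$ for all $r\in(r_0,D]$. Then, for all $R>0$,
\[
F(R):=\sum_kp_k\Pr_k(\tau(A_k)\ge R)\lesssim(r_0/R)^a,
\qquad
\sum_kp_k\E_k\tau(A_k)^a\lesssim r_0^a\log\lambda .
\]
\end{lemma}

\begin{proof}
We have $2\nu(A_k)\le N(k,A_k)\le\nu(A_k)+D$. Hence $\nu(A_k)\le D$ and $\dep(A_k)\le2D$. By \eqref{eq:kac}, $F(R)\le48D^3/R^3$. By \eqref{eq:last} and the definition of $A_k$,
\begin{equation}\label{eq:change}
\Pr_p(\tau(A_k)\ge R)\le\lambda^{-1}\Pr_k(\tau(A_k)\ge R)\qquad(R>0).
\end{equation}

Fix $r>0$, and set $\Lambda=2000$ and $z=4\Lambda^2/\lambda$. Define
\[
\varphi(x)=\sum_kp_k\Pr_x(\tau(A_k)\ge r),\qquad Z=\{\varphi>z\},\qquad A_k'=A_k\setminus Z .
\]
Draw $k$ from $p$ and start the walk at $k$. If $\tau(A_k)\ge\Lambda r$, then one of three events occurs.

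\emph{(i) The walk hits $Z$.} Stopping at the entrance to $Z$ gives $z\,h_Z(p)\le p\varphi$, and $p\varphi\le F(r)/\lambda$ by \eqref{eq:change}. So this event has probability at most $F(r)/(4\Lambda^2)$.

\emph{(ii) $\dep(A'_k)\ge4r$.} This is impossible if $r>D$. Otherwise, let $\pi$ attain $\theta(r)$. Consider any set $A$ of depth $b\ge4r$, and let $B=\{x\in A:N(x,A)\ge b/2\}$. By \eqref{eq:max}, $\dep(A\setminus B)\le b/2$, so $\dep(B)\ge b/2$ and $h_B(\pi)\ge\theta(r)$. For $x\in B$, the Paley--Zygmund inequality and \eqref{eq:kac} give
\[
\Pr_x(\tau(A)\ge r)\ge\frac14\cdot\frac{N(x,A)^2}{2bN(x,A)}\ge\frac1{16}.
\]
Thus $\Pr_\pi(\tau(A)\ge r)\ge\theta(r)/16$. On the other hand, no $A_k'$ is visited before the first entrance to $V\setminus Z$, and $\varphi\le z$ there. Stopping at that time gives
\[
\sum_kp_k\Pr_\pi(\tau(A'_k)\ge r)\le z .
\]
So event (ii) has probability at most $16z/\theta(r)$.

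\emph{(iii) $\dep(A'_k)<4r$ and $\tau(A'_k)\ge\Lambda r$.} Stop at the $\lceil r\rceil$-th visit to $A_k'$. At least $(\Lambda-1)r$ visits remain, counting the current one. By the third moment bound in \eqref{eq:kac}, this event has probability at most $384(\Lambda-1)^{-3}F(r)\le F(r)/(4\Lambda^2)$.

Adding the three bounds yields
\[
F(\Lambda r)\le\frac{F(r)}{2\Lambda^2}+\frac{64\Lambda^2}{\lambda\theta(r)},
\]
where the last term is absent if $r>D$. Let $W=\sup_RR^aF(R)$, which is finite. For $r>r_0$ we obtain $(\Lambda r)^aF(\Lambda r)\le W/2+64\Lambda^4r_0^a$. For $r\le r_0$ the same bound is trivial. Hence $W\le128\Lambda^4r_0^a$.

For the moment bound, integrate $aR^{a-1}F(R)$. Use $F\le1$ below $r_0$, the tail bound just proved up to $\lambda^3r_0$, and $F(R)\le48(\lambda r_0/R)^3$ beyond that.
\end{proof}

\subsection{Elimination Algorithm for the Stochastic Setting}\label{sec:sto}

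Here the agent knows only $K$ and $T$. For nonempty $S\subseteq V$, let $\Delta_S$ be the set of distributions on $S$ that give each node of $S$ mass at least $1/(2K)$. For a primitive chain, define
\[
\chi_k(p)=\sum_x\frac{N_{kx}^2}{(pN)_x},\qquad Q=H+\max_S\min_{p\in\Delta_S}\max_{k\in S}\chi_k(p).
\]
From a batch of walks we form the empirical transition matrix $\widehat M$, the average length $\widehat c(x)$ of the steps out of each $x$, and the plug-in estimate $\widehat v=(I-\widehat M)^{-1}\widehat c$.

\begin{algorithm}[ht]
\caption{}\label{alg:sto}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$ and $T$. Set $n_j=4^j\lceil T^{1/4}\rceil$, $S_0=V$ and $\epsilon_0=n_0^{-1/3}$.
\State \textbf{Warm up (phase $0$):} Play $n_0$ independent uniform nodes and form $\widehat M,\widehat v$. Compute $\widehat H,\widehat Q,\widehat\chi$ from this $\widehat M$. Let $S_1=\{k:\widehat v(k)\ge\max\widehat v-2\epsilon_0\}$.
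\For{$j=1,2,\dots$, until $T$ epochs have been played}
\State Choose $p\in\Delta_{S_j}$ minimizing $\max_{k\in S_j}\widehat\chi_k(p)$.
\State Play $n_j$ independent draws from $p$, and form $\widehat v$ from these walks alone.
\State Set $\epsilon_j=C_0\big(\widehat H\widehat Q\log K\cdot\log(2KT/n_j)/n_j\big)^{1/2}$.
\State Set $S_{j+1}=\{k\in S_j:\widehat v(k)\ge\max_{S_j}\widehat v-2\epsilon_j\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:sto}, $C_0$ is a large absolute constant. If some estimate is undefined, the agent plays arbitrarily from then on.

\begin{theorem}\label{thm:sto}
Every primitive $M$ has a neighborhood $\U$ such that Algorithm \ref{alg:sto} satisfies
\[
\limsup_{T\to\infty}\ \sup\frac{\Reg(T)}{\sqrt T}\lesssim(\Phi+H)\log^{5/2}K .
\]
Here $\Phi$ and $H$ are those of $M$, and the supremum is over all stochastic instances with transition matrix in $\U$.
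\end{theorem}

The proof uses Lemma \ref{lem:key} with $a=1$ and is given in Appendix \ref{app:sto}.

\subsection{Tsallis Entropy Algorithm for Adversarially Chosen Edge Lengths}

Now $M$ is known, and the lengths are arbitrary. Given a walk started from $p$, we estimate the advantage of node $k$ over $p$ by
\begin{equation}\label{eq:est}
U(k)=(N_k-\nu)\one-\sum_{s<\zeta}\big(\min\{f_k(X_s),T\}-1\big)(1-L_{s+1}).
\end{equation}
Subtracting one from the weights cancels the part of the walk that all arms share. This is what replaces $H$ by $D$.

\begin{algorithm}[ht]
\caption{}\label{alg:adv}
\begin{algorithmic}[1]
\State \textbf{Input:} $M$ and $T$. Set $\beta=1/\log(4K)$, $\eta=\beta/\Psi_T$ and $\psi(p)=-\frac1{\beta(1-\beta)}\sum_kp_k^{1-\beta}$.
\For{$t=1,\dots,T$}
\State Let $p_t$ maximize $\eta\,p\sum_{s<t}G_s-\psi(p)$ over distributions $p$, and play $J_t\sim p_t$.
\State Compute $U_t$ from \eqref{eq:est} with $p=p_t$, and set $G_t(k)=\min\{U_t(k),1/\eta\}$.
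\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adv}
For every $M$, every $T\ge1$ and every sequence of lengths, Algorithm \ref{alg:adv} has $\Reg(T)\lesssim\Psi_T\log^2K$.
\end{theorem}

\begin{remark}\label{rem:kappa}
\citet{wang} use $\kappa=1+\sum_x\frac{1-\sqrt{\alpha_x}}{1+\sqrt{\alpha_x}}$, where $\alpha_x=\min_ih_{\{x\}}(i)$. At most $3\kappa$ nodes have $\alpha_x<1/4$. Starting uniformly among them, or anywhere if there are none, shows that $\theta\ge1/(4\kappa)$. Hence $\Psi_T\le2D\sqrt{\kappa T}\le2H\sqrt{\kappa T}$. On the complete graphs of Section \ref{sec:ex} with $H\le K\le T$, the ratio of $H\sqrt{\kappa T}$ to $\Psi_T$ is of order $H^{3/2}$. Their statement is in high probability, and ours is in expectation.
\end{remark}

\subsubsection{Analysis of Algorithm \ref{alg:adv}}

For $T=1$ the regret is at most $D=\Psi_1$, so assume $T\ge2$. Let $\sigma=\Psi_T/\sqrt T\ge D$. By \eqref{eq:rates}, $\theta(r)\ge r^2/\sigma^2$ whenever $\sigma/\sqrt T<r\le D$. So for $2\le\lambda\le T$, Lemma \ref{lem:key} applies with $a=2$ and $r_0=\sigma/\sqrt\lambda$.

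\begin{lemma}\label{lem:est}
Fix the lengths of one epoch, with expected rewards $v=Nc$. Start the walk from a distribution $p$ of full support. Then:
\begin{enumerate}
\item[(i)] $\E U(k)=v(k)-pv+b_k$, where $b_k\ge0$ and $\sum_kp_kb_k\lesssim\sigma/\sqrt T$;
\item[(ii)] $\E\,U(k)_+^2\le38D^2$ for every $k$;
\item[(iii)] $\sum_kp_k^{1+\beta}\E\,U(k)^2\lesssim\sigma^2\beta^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking expectations in \eqref{eq:est} gives the identity, with
\[
b_k=\sum_x(N_{kx}-T\nu_x)_+(1-c(x))\le N(k,\{f_k\ge T\}).
\]
Now integrate the tail bound of Lemma \ref{lem:key} with $\lambda=T$.

(ii) Let $g_k=\min\{|f_k-1|,1\}$ and $Y_k=\sum_{s<\zeta}g_k(X_s)$. Then $\nu g_k\le2D$, so $Ng_k\le3D$ everywhere. By \eqref{eq:kac}, $\E Y_k^2\le18D^2$. The claim follows from $U(k)\le D+Y_k$.

(iii) With $A_{k,j}=\{f_k\ge2^j\}$, we have
\[
|U(k)|\le D+Y_k+\sum_{j:\,2\le2^j\le T}2^{j+1}\tau(A_{k,j}).
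\]
If $A_{k,j}$ is nonempty, then $p_k\le2^{-j}$. By \eqref{eq:change} and Lemma \ref{lem:key},
\[
\sum_kp_k^{1+\beta}\,4^j\,\E_p\tau(A_{k,j})^2\le2^{-j\beta}2^j\sum_kp_k\E_k\tau(A_{k,j})^2\lesssim\sigma^2j2^{-j\beta}.
\]
Minkowski's inequality and $\sum_{j\ge1}\sqrt j\,2^{-j\beta/2}\lesssim\beta^{-3/2}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
Each $p_t$ has full support, since the gradient of $\psi$ diverges at the boundary. Let $B_\psi$ be the Bregman divergence of $\psi$. The standard Follow-The-Regularized-Leader inequality \citep[Chapter 28]{book} says that, for any vectors $G_t$ and any $i$,
\[
\sum_t\big(G_t(i)-p_tG_t\big)\le\frac{\max\psi-\min\psi}\eta+\sum_t\Big((p_{t+1}-p_t)G_t-\frac{B_\psi(p_{t+1},p_t)}\eta\Big),
\]
where the extrema are over distributions. Since $\beta<1/2$ and $K^\beta\le e$, the first term is at most $4/(\beta\eta)$.

To bound the second, fix one coordinate $p\in(0,1]$. For $y\le1$, let $\phi(y)=\sup_{q\ge0}\{(q-p)y-B_\psi(q,p)\}$. The maximizer is $q=p(1-\beta p^\beta y)^{-1/\beta}\le4p$. We have $\phi(0)=\phi'(0)=0$ and $\phi''(y)=q^{1+\beta}\le8p^{1+\beta}$, so $\phi(y)\le4p^{1+\beta}y^2$. Since $\eta G_t\le1$ and $|G_t|\le|U_t|$, Lemma \ref{lem:est}(iii) gives
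\[
\E\sum_t\big(G_t(i)-p_tG_t\big)\lesssim\frac1{\beta\eta}+\frac{\eta T\sigma^2}{\beta^3}.
\]
Next, $0\le U_t(k)-G_t(k)\le\eta\,U_t(k)_+^2/4$. So parts (i) and (ii) of the lemma give
\[
\E\big[v_t(i)-p_tv_t\big]\le\E\big[G_t(i)-p_tG_t\big]+10\eta D^2+O(\sigma/\sqrt T).
\]
Summing over $t$ with $\eta=\beta/(\sigma\sqrt T)$ yields $\Reg(T)\lesssim\sigma\sqrt T/\beta^2$.
\end{proof}

\section{Examples}\label{sec:ex}

Both families below have $\gamma=1$.

\paragraph{Complete graphs.} Let $m_{ij}=\rho/K$ with $0<\rho<1$. The case $\rho=1/2$ is the instance of \citet{wang}. Here $N_{ix}=\I_{[i=x]}+(H-1)/K$, so $D=1$. By symmetry and concavity the uniform start is optimal, and $\theta\equiv H/(K+H-1)$. Therefore
\[
\Psi_T=\min\Big\{T,\sqrt{(K+H-1)T/H}\Big\},\qquad\Phi=\sqrt{K+H-1}.
\]
For $H\le K$, this shows that Corollary \ref{cor:all} is sharp up to $\log^2K$. For $H\le\sqrt K/8$, the regret is $\sqrt{KT/H}$ with knowledge of the chain and $\sqrt{KT}$ without it, up to logarithms. So Theorem \ref{thm:adv} cannot hold for an agent who is not given $M$.

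\paragraph{Tori.} In this family the hardest scale depends on the dimension.

\begin{proposition}\label{prop:torus}
Let $M=\rho P$, where $P$ is the lazy simple random walk on $(\mathbb Z/\ell\mathbb Z)^d$ and $d\ge3$. Suppose $1<H\le\ell^2$ and $T\ge K=\ell^d$. Up to constants depending on $d$, we have $D\asymp H$,
\[
\Psi_T\asymp H^{\max\{1-d/4,\,-1/2\}}\sqrt{KT},\qquad\Phi\asymp H^{\max\{1-d/4,\,0\}}\sqrt K .
\]
\end{proposition}

The proof is in Appendix \ref{app:torus}. Since $H\le K^{2/d}$, we have $H\lesssim\Phi$, and the additive term in Theorem \ref{thm:sto} is absorbed. The matching lower bound is Theorem \ref{thm:unknown} if $\Phi>8H$, and Theorem \ref{thm:lower}(b) otherwise. Both rates are thus tight up to logarithms. For a known chain, the hardest traps are boxes of side $\sqrt H$ when $d<6$ and single nodes when $d>6$. For an unknown chain, the change occurs at $d=4$.

\section{Conclusion}

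We have shown that the hitting profile of deep sets governs the regret under random walk feedback. A scale $r$ costs $r\sqrt{T/\theta(r)}$ when the chain is known, and $\sqrt{rHT/\theta(r)}$ when it is not.

Three cases are not settled. The first is that of small $\gamma$ with $\Psi_T\le8D\sqrt T$, where the formula itself must change. Indeed, if $K=2$ and $m_{12}=\rho$ is the only nonzero entry of $M$, then $D=1$, yet always playing node $1$ has regret at most $T/H$. The second is an unknown chain with $\Phi\le8H$ or with small $\gamma$. The third is an unknown chain with adversarial lengths, for which we prove only lower bounds.

\appendix

\section{Proof Details of Theorem \ref{thm:unknown}}\label{app:unknown}

Choose $r\in[1/2,D]$ with $\sqrt{rH/\theta(r)}>\max\{8H,\Phi/2\}$. Since $r\le H$, we have $\theta(r)<1/64$. If $\bar m>1/2$, then $\gamma H<2$ and $\gamma\sqrt{rH/\theta(r)}\le3r/\sqrt{\theta(r)}$, so Theorem \ref{thm:lower}(a) suffices. Assume now that $\bar m\le1/2$, and take the sets of Lemma \ref{lem:traps}.

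\textbf{Step 1: construct the instances.} In all instances, each edge out of $x$ has the fixed length $m_{x*}/\bar m$, computed from $M$. Instance $0$ has matrix $M$, and all its rewards equal $1/\bar m=\gamma H$. Put
\[
\epsilon=\frac18\sqrt{\frac{nH}{rT}},\qquad\epsilon_a=\frac{\epsilon r}{2\dep(A_a)}\le\epsilon .
\]
Obtain $M^a$ from $M$ by rescaling each row in $A_a$ so that its sum increases by $\epsilon_a/H$. For large $T$, we have $\epsilon\le1/2$ and $M^a\in\U$.

\textbf{Step 2: bound the gaps.} Let $N^a=(I-M^a)^{-1}$, so that $N^a\ge N$ entrywise. The rewards in instance $a$ exceed those in instance $0$ by
\[
N^a(M^a-M)\gamma H\one=\gamma\epsilon_aN^a(\cdot,A_a).
\]
The function $h_{A_a}$ is the same for $M^a$ and $M$. By \eqref{eq:max} applied to $M^a$, node $i$ has gap at least $\frac{\gamma\epsilon r}2(1-h_{A_a}(i))$.

\textbf{Step 3: bound the divergences.} Conditionally on survival, the law of a step is unchanged. Two Bernoulli laws with means $y,y'$ have divergence at most $(y-y')^2/(y'(1-y'))$. Hence a step out of a node of $A_a$ contributes at most $4\epsilon_a^2/H$ to $\KL(\Pr^0\|\Pr^a)$. An epoch started at $i$ contributes at most
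\[
4\epsilon_a^2N(i,A_a)/H\le2\epsilon^2r\,h_{A_a}(i)/H .
\]
Summing gives $\sum_a\KL(\Pr^0\|\Pr^a)\le5\epsilon^2rT/(2H)=5n/128$.

Apply \eqref{eq:test} to $Y_a=\frac1T\sum_th_{A_a}(J_t)$. Its right side is at most $5/8+1/4$. So some instance has regret at least $\gamma\epsilon rT/16=\gamma\sqrt{nrHT}/128\gtrsim\gamma\Phi\sqrt T$. \qed

\section{Proof Details for Section \ref{sec:sto}}\label{app:sto}

In this appendix the chain is primitive, so $N$ is positive. Write $c=\E c_t$, $v=Nc$ and $v(*)=0$.

\subsection{Additional Properties}

\begin{lemma}\label{lem:design}
We have $HQ\lesssim(\Phi+H)^2\log^3K$.
\end{lemma}

\begin{proof}
Let $\omega=\Phi^2/H=\sup_rr/\theta(r)\ge D$. Lemma \ref{lem:key} applies with $a=1$ and $r_0=\omega/\lambda$. If $p$ is uniform on a set $S'$, then $f_k\le K$ for $k\in S'$, and
\[
\sum_kp_k\chi_k(p)\le2H+\sum_{j:\,2\le2^j\le K}2^{j+1}\sum_kp_kN(k,\{f_k\ge2^j\})\lesssim H+\omega\log^2K .
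\]
At least half of the nodes of $S'$ have $\chi_k(p)$ at most twice this average. Starting from $S'=S$, remove those nodes and repeat. This produces distributions $p^1,\dots,p^n$ with $n\le1+\log_2K$. The mixture $p=\frac12p^1+\frac1{2n}\sum_ip^i$ lies in $\Delta_S$, and $\chi_k(p)\le2n\min_i\chi_k(p^i)$. Hence $Q\lesssim(H+\omega)\log^3K$.
\end{proof}

A single transition can change $v$ by order $H$. The next lemma shows that, for a nearly optimal arm, the variance per step is effectively $H$ rather than $H^2$. It localizes the usual law of total variance to the level sets of $f_k$.

\begin{lemma}\label{lem:var}
Suppose $p_k\ge1/(2K)$ and $\max v-v(k)\le1/K$. For a walk started from $p$, put
\[
\delta_s=L_{s+1}+v(X_{s+1})-v(X_s),\qquad Z_k=\sum_{s<\zeta}f_k(X_s)\delta_s .
\]
Then $\E Z_k=0$ and $\E Z_k^2\lesssim H(\chi_k(p)+H)\log K$.
\end{lemma}

\begin{proof}
Write $f=f_k\le2K$ and $\chi=\chi_k(p)=Nf(k)$. Split
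\[
\delta_s=\big(L_{s+1}-c(X_s)\big)+\big(v(X_{s+1})-Mv(X_s)\big).
\]
The first part contributes mean zero, as one sees by conditioning on the lengths. The second is a martingale difference. Thus $\E Z_k=0$.

The first part is at most one in absolute value. By \eqref{eq:kac}, its weighted sum has second moment at most
\[
2\sum_x\nu_xf(x)Nf(x)=2N^2f(k)=2\sum_{s\ge0}(s+1)M^sf(k).
\]
Split the last sum at $s_0=\lceil H\log(2K)\rceil$. The early terms total at most $s_0\chi$. The rest total at most $2K\rho^{s_0}(s_0H+H^2)\le s_0H+H^2$. This is within the claimed bound.

The weighted sum of the second parts has second moment $\sum_x\nu_xf(x)^2w(x)$, where $w(x)=\mathrm{Var}_x\,v(X_1)$. On $V\cup\{*\}$, let $g=\max v-v\in[0,H]$ and $y=2Hg-g^2\ge0$. Since $\E_xg(X_1)=g(x)+c(x)$, we have
\[
\E_xy(X_1)-y(x)\le2H-w(x).
\]
Fix $\lambda>0$ and $B=\{f>\lambda\}$. Let $\mu_x$ be the expected number of visits to $x$, starting from $k$, before the walk is first outside $B$. Summing the last display up to that time gives
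\[
\mu w\le2H\,N(k,B)+y(k)\le2H\,N(k,B)+2H/K .
\]
The row vector $u=N_k-\lambda\nu$ satisfies $u=e_k^\top-\lambda p+uM$. Hence $u_+\le(e_k^\top+u_+M)I_B$, where $I_B$ is the diagonal projection onto $B$. Iterating gives $u_+\le\mu$. Finally, $\nu_xf(x)^2=2\int_0^{2K}(N_{kx}-\lambda\nu_x)_+\,d\lambda$. Therefore
\[
\sum_x\nu_xf(x)^2w(x)\le4H\int_0^{2K}\Big(N(k,\{f>\lambda\})+\frac1K\Big)d\lambda=4H\chi+8H.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}}

If two positive matrices $N$ agree entrywise up to a factor $1+o(1)$, then so do their quantities $\chi_k(p)$, uniformly in $p$. So we can choose a compact neighborhood $\U$ of primitive matrices on which $HQ$ is at most twice its value at $M$. By Lemma \ref{lem:design}, it suffices to prove
\[
\Reg(T)\lesssim\sqrt{HQT}\log K+o(\sqrt T)
\]
uniformly on $\U$, where all symbols now refer to the true chain. Below, $O(\cdot)$ may depend on $\U$ but not on the law of the lengths, and $T$ is large.

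\textbf{Step 1: concentration.} Let $Y$ be a statistic of one epoch with $|Y|=O(\zeta)$. Consider a completed phase of length $n\ge T^{1/4}$, conditionally on the past. Since $\Pr(\zeta>s)\le\rho^s$ for integers $s$, we may truncate at $\zeta\le4H\log T$ and apply Bernstein's inequality. For $1\le x=O(\log T)$, the phase average $\overline Y$ satisfies
\begin{equation}\label{eq:bern}
|\overline Y-\E Y|\le\sqrt{2x\,\E Y^2/n}+O(n^{-1}\log^2T)
\end{equation}
with probability at least $1-2e^{-x}-O(T^{-2})$.

Apply this with $x=2\log T$ to the transition counts, and to the centered sums $\sum_{s:X_s=i}\delta_s$, whose phase averages we call $\overline\delta_i$. With probability $1-O(T^{-2})$, all these averages are within $n^{-2/5}$ of their means. Let $\widehat\nu_i$ be the average number of visits to $i$, and let $\widehat N=(I-\widehat M)^{-1}$. The entries of $\nu$ are bounded below uniformly on $\U$, so $\widehat N-N$ and $\widehat\nu-\nu$ are $O(n^{-2/5})$. The identity $\widehat v-v=\widehat N(\widehat c+\widehat Mv-v)$ now gives
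\begin{equation}\label{eq:lin}
\widehat v(k)-v(k)=\sum_i\frac{\widehat N_{ki}}{\widehat\nu_i}\,\overline\delta_i=\overline{Z_k}+O(n^{-4/5}).
\end{equation}

\textbf{Step 2: accuracy of the phases.} Call phase $j$ accurate if $|\widehat v-v|\le\epsilon_j$ on $S_j$. For phase $0$, also require that $\widehat H$, $\widehat Q$ and all $\widehat\chi_k(p)$ be within a factor two of the truth. The errors in that phase are $O(n_0^{-2/5})$ by Step 1, so it is accurate with probability $1-O(T^{-2})$.

Suppose that phases $0,\dots,j-1$ are accurate. Then $S_j$ contains an optimal node, and all its gaps are at most $4\epsilon_{j-1}$. They are also at most $4\epsilon_0\le1/K$, since $S_j\subseteq S_1$. The chosen $p$ has $\chi_k(p)\le4Q$ on $S_j$. By Lemma \ref{lem:var}, $\E Z_k^2\lesssim HQ\log K$ for $k\in S_j$.

Use \eqref{eq:lin}, and apply \eqref{eq:bern} to each $Z_k$ with $x=\log(2KT/n_j)$. For a large enough absolute constant $C_0$, a completed phase $j$ is inaccurate with conditional probability at most $n_j/T+O(T^{-2})\le2n_j/T$.

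\textbf{Step 3: the regret.} A phase $j\ge1$ that follows only accurate phases costs at most $4\epsilon_{j-1}n_j$. If it is the first inaccurate phase, all later epochs together cost at most $4\epsilon_{j-1}T$. The expected charge for phase $j$ is therefore at most $12n_j\epsilon_{j-1}=48n_{j-1}\epsilon_{j-1}$. Phase $0$ and its possible failure cost $O(T^{1/4})$, and $n_0\epsilon_0=O(T^{1/4})$. Since the $n_j$ grow geometrically,
\[
\Reg(T)\lesssim O(T^{1/4})+\sqrt{HQ\log K}\sum_{j:\,n_j\le T}\sqrt{n_j\log\frac{2KT}{n_j}}\lesssim O(T^{1/4})+\sqrt{HQT}\log K .
\]
This completes the proof. \qed

\section{Proof Details of Proposition \ref{prop:torus}}\label{app:torus}

Constants in this appendix depend on $d$. Since $T\ge K$, we have $\Psi_T=\sup_rr\sqrt{T/\theta(r)}$.

\textbf{Upper bounds.} The standard heat kernel estimate on the torus is $P^s(x,y)\lesssim s^{-d/2}+1/K$ for $s\ge1$. For nonempty $A$, bound $P^s(x,A)$ by one when $s\le|A|^{2/d}$, and by this estimate afterwards. Since $H\le K^{2/d}$, we get
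\[
\dep(A)\lesssim|A|^{2/d}+H|A|/K\lesssim|A|^{2/d}.
\]
For uniform $\pi$, \eqref{eq:max} gives $H|A|/K\le h_A(\pi)\dep(A)$. Therefore
\[
\theta(r)\gtrsim\frac HK\max\{r,1\}^{d/2-1}.
\]
Inserting this into \eqref{eq:rates} and using $r\le D\le H$ proves both upper bounds.

\textbf{Lower bounds.} Singletons give $\theta(1/2)\le H/K$. So $\Psi_T\gtrsim\sqrt{KT/H}$ and $\Phi\gtrsim\sqrt K$. Together with $D\ge1/2$, this settles the case of bounded $H$.

For large $H$, let $B\subseteq B'$ be concentric $\ell_\infty$-balls of radii $R=\delta\sqrt H\ge1$ and $2R$, where $\delta\le1$ is a small constant. By Kolmogorov's maximal inequality, there is $c_d>0$ such that, with probability at least $1/2$, the walk survives for $\lfloor c_dR^2\rfloor$ steps and stays within distance $R$ of its start. Set $r=c_dR^2/4$. Then $\dep(B)\ge2r$, and $N(x,B')\ge2r$ for all $x\in B$.

The average of $N(\cdot,B)$ is $H|B|/K\le(3\delta)^dH$. Since $d\ge3$, this is at most $r$ when $\delta$ is small. Hence $D\ge r\asymp H$. For any $\pi$, we have $2r\,h_B(\pi)\le\sum_i\pi_iN(i,B')$. Averaging over translates gives
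\[
\theta(r)\le\frac{H|B'|}{2rK}\lesssim\frac{H^{d/2}}K .
\]
Thus both $\Psi_T/\sqrt T$ and $\Phi$ are at least a constant times $H^{1-d/4}\sqrt K$. \qed

\end{document}
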